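# THE MINIMAX ERROR OF DISTRIBUTED LEARNING UNDER EVERY PARTICIPATION CHAIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Error bounds for distributed learning with Markovian client participation are usually expressed through the stationary distribution and the mixing time of the chain. In this paper, we determine the minimax error up to absolute constants, for smooth convex objectives and homogeneous data. The result holds for every chain, initial state and horizon, and more generally for every participation law that is independent of the learning process. The error is an explicit function of the lower quantiles of the total participation that remains when the busiest rounds are deleted. An online accelerated method attains it, and no randomized method does better, even with advance knowledge of who will participate. We further show that conditioning on the participation path can give the wrong rate. Finally, we give policies that do not know the chain. One is within a factor $O(\sqrt{\log T})$ of optimal for all chains. Another improves every term of the known mixing-time bound, and also covers clients that react to the model.

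## 1 INTRODUCTION

In federated learning (McMahan et al., 2017), a server trains a model from updates supplied by clients, who may come and go as they please. The effect of this behavior on convergence has been studied in several models. For example, Wang & Ji (2022) analyzed arbitrary participation patterns, and Sun et al. (2025) used a Markov chain to describe clients who rest between rounds.

Our starting point is the work of Anonymous (2027), in which the active set follows a Markov chain driven by the clients' own decisions. Their main result (Theorem 2 there) concerns a convex $L$-smooth objective, gradient variance $\sigma^2$ and initial distance $D$. For $T$ rounds of averaged stochastic gradient descent (SGD) with step size $\eta\le 1/(2L)$, it states

$$\mathbb E[F(\bar\theta)-F^\star]\le \frac{D^2}{\eta\rho_\pi T}+\frac{\eta\sigma^2}{\rho_\pi m_{\mathrm{eff}}}+\frac{c_0\tau_{\mathrm{mix}}}{\rho_\pi T}\Big(\eta\sigma^2+\frac{LD^2}{2}\Big).\tag{1}$$

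Here $\rho_\pi$ is the stationary probability of a non-empty round, $m_{\mathrm{eff}}$ is the harmonic mean size of such a round, $\tau_{\mathrm{mix}}$ is the mixing time, and $c_0$ is a constant. No lower bound accompanies (1), and it is uninformative for chains that mix slowly or collapse.

Sharper tools are available in parallel optimization. Tyurin & Richtárik (2023) showed the value of waiting for a full batch before each update. Subsequently, Tyurin (2025) allowed arbitrary worker dynamics, and obtained tight non-convex complexities and accelerated convex guarantees. Random dynamics are treated there by conditioning on their realization. However, the objective is fixed before the participation path is drawn, and different paths have different worst-case objectives. The best achievable expected error under a given chain is therefore a separate question.

In this paper, we answer that question. Our main *contributions* are as follows:

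- In Section 3, we determine the minimax error for every participation law, with no logarithmic gap and no ergodicity assumption (Theorem 2). The lower bound uses a single objective that divides the squared distance $D^2$ among many accuracy levels. The matching method pays for $D^2$ only once over all levels.
- In Section 3.5, we exhibit a chain with minimax error of order $\sqrt{\log T}/T$. Even exact results for fixed paths, applied by conditioning, only place this error between $1/T$ and $\log T/T$.
- In Section 4, we consider a server that does not know the chain. In particular, we replace (1) by an accelerated bound in which the mixing time appears only in an exponentially small term.

Appendix A discusses related work and the origin of the tools we use. All proofs are in Appendices B and C.

## 2 Problem Formulation

There are $N_c$ clients with a common data distribution $\mathcal D$. The server minimizes $F(\theta)=\mathbb E_{\xi\sim\mathcal D}f(\theta,\xi)$ over a Euclidean space, starting from the origin. In round $r=1,\dots,T$, it broadcasts a point, and a set $\mathcal S^{(r)}$ of $Y_r=|\mathcal S^{(r)}|$ clients decides to participate. Each of them then draws a fresh independent sample $\xi$ and returns $\nabla f(\cdot,\xi)$ at that point. After round $T$, the server outputs $\widehat\theta$. A *policy* is any rule, possibly randomized, for choosing the broadcasts and the output from past observations.

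Participation is *exogenous* if $(\mathcal S^{(1)},\dots,\mathcal S^{(T)})$ has a fixed law and is independent of the samples and of the server's randomness. Every Markov chain on subsets of clients, as in (1), is of this kind. A general *autonomous rule* may also depend on the broadcasts and on all earlier samples.

The central quantity is the *trimmed participation*

$$W_k:=\text{the sum of }Y_1,\dots,Y_T\text{ after deleting the }k-1\text{ largest terms}.$$

It is non-increasing in $k$, and $W_k=0$ for $k>T$. The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

## 3 Homogeneous Data Analysis

In this section, we introduce a staged policy and bound the error of one stage. We then show that a suitable choice of its batch sizes is minimax optimal.

### 3.1 Assumptions and Aggregated Gradient Properties

Fix $L,\sigma,D>0$, known to the server, and put $\nu:=\sigma^2/(L^2D^2)$. We use the assumptions underlying (1).

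**Assumption 1** (Convexity and Smoothness). *$F$ is convex and $L$-smooth, and attains its minimum $F^\star$ at a point $\theta^\star$ with $\|\theta^\star\|\le D$.*

**Assumption 2** (Unbiasedness). *$\mathbb E\nabla f(\theta,\xi)=\nabla F(\theta)$ for all $\theta$.*

**Assumption 3** (Bounded Variance). *$\mathbb E\|\nabla f(\theta,\xi)-\nabla F(\theta)\|^2\le\sigma^2$ for all $\theta$.*

**The staged policy.** The input is a finite or infinite list of positive budgets $s_0,s_1,\dots$. Stage $j$ has $n_j=\lceil 2^{j-1}\rceil$ steps, so stages $0,\dots,j$ have $2^j$ steps in total. Let $\Pi$ be the projection onto the ball $\{\|\theta\|\le D\}$. Starting from $y_0=z_0$, stage $j$ performs the accelerated steps of Lan (2012), for $i=1,\dots,n_j$:

$$x_i=\tfrac{i-1}{i+1}y_{i-1}+\tfrac{2}{i+1}z_{i-1},\qquad z_i=\Pi\big(z_{i-1}-\tfrac{i}{4L}\widehat g_i\big),\qquad y_i=\tfrac{i-1}{i+1}y_{i-1}+\tfrac{2}{i+1}z_i .$$

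To form $\widehat g_i$, the server broadcasts $x_i$ until it has $B_j=\lceil s_j/n_j\rceil$ gradients, and averages them. In the round that fills the batch, it keeps the clients of lowest index and discards the surplus. The result of the stage is $\theta_j:=y_{n_j}$.

Stage $0$ starts at the origin. In the *warm* policy, each later stage starts at the last $z$-iterate of the preceding stage. In the *cold* policy, every stage starts at the origin. Let $\Lambda$ be the number of stages completed in $T$ rounds. The output is $\widehat\theta=\theta_{\Lambda-1}$, where $\theta_{-1}:=0$.

**Lemma 1** (Properties of the Batches). *Under any autonomous rule:*

1. *The run can be realized as an initial part of an uninterrupted run, which performs all stages on an i.i.d. list of samples. Under exogenous participation, the uninterrupted run is independent of $\Lambda$.*
2. *For each stage $j$, if $W_{2^j}\ge s_0+\dots+s_j$, then $\Lambda>j$.*

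The proof is in Appendix B.1. From now on, $\theta_j$ refers to the uninterrupted run, and $e_j:=\mathbb E[F(\theta_j)-F^\star]$. Smoothness gives $e_{-1}\le LD^2/2$.

### 3.2 Convergence Analysis

We need the standard accelerated estimate, with the final distance retained.

**Theorem 1** (One-Stage Descent Bound). *Let $d_j$ and $d_j'$ be the expected squared distances from $\theta^\star$ of the initial and final $z$-iterates of stage $j$. Under Assumptions 1–3,*

$$4^je_j\le 16L(d_j-d_j')+2LD^2\,\frac{\nu16^j}{s_j}.$$

The proof is in Appendix B.2. For the warm policy $d_{j+1}=d_j'$, so the distance terms of all stages sum to at most $16LD^2$.

### 3.3 Participation Dynamics Model

Fix an exogenous participation law, for example a Markov chain together with its initial state. We associate three quantities with it.

1. **Minimax error.** Let $\mathcal R:=\inf\sup\mathbb E[F(\widehat\theta)-F^\star]$. The infimum is over policies, which may depend on the law. The supremum is over all instances, of any finite dimension, that satisfy Assumptions 1–3.

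2. **Participation quantiles.** For $0<u\le1$, let $w_k(u):=\min\{w:\mathbb P(W_k\le w)\ge u\}$. Thus
$$\mathbb P(W_k<w_k(u))\le u\le\mathbb P(W_k\le w_k(u)).\tag{2}$$

3. **Scarcity index.** For an integer $J\ge0$, let
$$\Gamma_J:=\sum_{j=0}^{J-1}\frac{16^j}{w_{2^j}(4^{j-J})},$$
with $\Gamma_0=0$ and $1/0=\infty$.

### 3.4 Minimax Bound under Dynamic Participation

**Theorem 2** (Minimax Error). *For every $T,N_c,L,\sigma,D$ and every exogenous participation law,*

$$\frac{\mathcal E}{6000}\le\mathcal R\le65\,\mathcal E,\qquad\text{where}\qquad \mathcal E:=\min_{J\ge0}\;4^{-J}\Big(LD^2+\frac{\sigma^2}{L}\,\Gamma_J\Big).$$

*The upper bound is attained by the warm policy with a minimizing number $J$ of stages and budgets*

$$s_j=\min_{j\le k<J}2^{j-k-1}\,w_{2^k}(4^{k-J}).\tag{3}$$

*The lower bound holds even if the server is told all the sets $\mathcal S^{(r)}$ in advance and may send different points to different clients.*

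The proof is in Appendices B.3–B.5. To interpret the formula, suppose that the target error is $LD^24^{-J}$. A run that stops after $2^j$ steps has error about $LD^24^{-j}$, so the server can afford this event with probability $4^{j-J}$. The quantile $w_{2^j}(4^{j-J})$ measures the samples available for these steps at that confidence. Trimming appears because one round supports only one step, however many clients it contains.

It is convenient to define $J^\star:=\max\{J:\nu\Gamma_J\le1\}$, which is finite because $W_k=0$ for $k>T$. Shifting the summation index shows that $\Gamma_{J+1}\ge16\Gamma_J$. Considering $J\le J^\star$ and $J>J^\star$ separately then gives

$$\tfrac14LD^24^{-J^\star}\le\mathcal E\le2LD^24^{-J^\star}.\tag{4}$$

A particular case is *deterministic* participation. The last term of $\Gamma_J$ then dominates, and

$$\mathcal R\asymp\min\Big\{LD^2,\ \min_{k\ge1}\Big(\frac{LD^2}{k^2}+\frac{\sigma^2k^2}{LW_k}\Big)\Big\}.$$

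For $Y_r\equiv m$, this is the classical rate $LD^2/T^2+\min\{LD^2,\sigma D/\sqrt{mT}\}$.

Note also that adding participants never increases $\mathcal E$. In the mixed population of Anonymous (2027, Section 3.5), $\mathcal E$ is thus at most its value for the uniform clients alone. This holds at every autonomy level, including the critical one, where the mixing time spikes.

### 3.5 Analysis of a Collapsing Chain

We next show that the sum over levels in $\Gamma_J$ is needed. Let $\mathcal R(Y)$ be the minimax error for the fixed path $Y=(Y_1,\dots,Y_T)$. Averaging worst-case guarantees over paths gives at best $\mathbb E\mathcal R(Y)$. Applying fixed-path lower bounds at one accuracy level gives at best $\sup_\varepsilon\varepsilon\,\mathbb P(\mathcal R(Y)\ge\varepsilon)$.

Consider a federation of clients $0,\dots,T$ that grows around client $0$, with $\mathcal S^{(0)}=\{0\}$. If the previous active set $S$ contains client $0$, then clients $1,\dots,\min\{|S|,T\}$ participate, and client $0$ joins them with probability $1-1/T$. Otherwise nobody participates. Decisions are independent given $S$, as in Anonymous (2027). Here $\rho_\pi=0$, so (1) gives no information.

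**Proposition 1** (Separation from Pathwise Bounds). *For this chain, with $L=\sigma=D=1$ and $T$ sufficiently large,*

$$\sup_{\varepsilon>0}\varepsilon\,\mathbb P(\mathcal R(Y)\ge\varepsilon)\asymp\frac1T,\qquad \mathcal R\asymp\frac{\sqrt{\log T}}{T},\qquad \mathbb E\mathcal R(Y)\asymp\frac{\log T}{T}.$$

The proof is in Appendix B.6.

## 4 Server Policies for an Unknown Chain

The budgets (3) use $O(\log T)$ quantiles of the participation law. We now consider a server that has no such information.

**Proposition 2** (One Policy for All Laws). *Let $J_T=1+\lfloor\log_2T\rfloor$. For every exogenous law, the warm policy with $J_T$ stages and budgets $s_j=J_T\nu16^j$ has expected error $\lesssim\sqrt{J_T}\,\mathcal R$.*

The next policy does not need $T$ either, and it allows the clients to react to the learning process. For $B>0$, put $X_B:=\sum_{r=1}^T\min\{1,Y_r/B\}$.

**Theorem 3** (Arbitrary Autonomous Rules). *Under any autonomous rule, the cold policy with budgets $s_j=\nu16^j$, $j\ge0$, satisfies, for all $B,x>0$,*

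$$\mathbb E[F(\widehat\theta)-F^\star]\le\frac{384LD^2}{x^2}+\frac{192\,\sigma D}{\sqrt{Bx}}+2LD^2\,\mathbb P(X_B<x).$$

To compare with (1), consider an irreducible aperiodic chain with stationary law $\pi$. Let $\tau_{\mathrm{mix}}\ge1$ be its mixing time to total variation distance $1/4$. Write

$$\rho_\pi=\pi(|S|>0)>0,\qquad m_{\mathrm{eff}}^{-1}=\mathbb E_\pi\big[|S|^{-1}\,\big|\,|S|>0\big],\qquad \rho(B)=\mathbb E_\pi\min\{1,|S|/B\}.$$

Let $K_\pi$ be the unique positive solution of $K=T\rho(\nu K^3)$.

**Proposition 3** (Mixing Chains). *From any initial state, the policy of Theorem 3 satisfies*

$$\mathbb E[F(\widehat\theta)-F^\star]\lesssim\frac{LD^2}{(\rho_\pi T)^2}+\frac{\sigma D}{\sqrt{\rho_\pi m_{\mathrm{eff}}T}}+LD^2\exp\Big(-\frac{\rho_\pi T}{288\,\tau_{\mathrm{mix}}}\Big).\tag{5}$$

*Moreover, if $K_\pi\ge\max\{3,\,288\,\tau_{\mathrm{mix}}\ln K_\pi\}$, then $\mathcal R\asymp LD^2/K_\pi^2$, and the same policy attains this rate.*

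The proofs are in Appendix C. For every $\eta\le1/(2L)$, the right side of (1) is at least a constant multiple of

$$\frac{LD^2}{\rho_\pi T}+\frac{\sigma D}{\rho_\pi\sqrt{m_{\mathrm{eff}}T}}+LD^2\,\frac{\tau_{\mathrm{mix}}}{\rho_\pi T}.$$

In the non-trivial range $\rho_\pi T\ge1$, bound (5) improves the order of each term. The first is accelerated, the second gains a factor $\sqrt{\rho_\pi}$, and the third decays exponentially.

## 5 Conclusion

We determined, up to absolute constants, the minimax error of smooth convex learning with homogeneous data under every exogenous participation law. The result is dimension-free and concerns one gradient per active client per round. The improvement over (1) comes from a different server policy, and we make no new claim about plain SGD. We do not know whether the factor $\sqrt{\log T}$ in Proposition 2 can be removed. For rules that react to the model, we proved only an upper bound.

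## A Related Work

**Client participation.** The model and the benchmark (1) are from Anonymous (2027). Wang & Ji (2022), Sun et al. (2025) and Xiang et al. (2026) treat heterogeneous data, where uneven participation also causes bias. When the samples themselves are Markovian, Duchi et al. (2012) showed that the mixing time enters the leading term. In our setting the samples are fresh, and only their number is correlated across rounds.

**Optimization under dynamic sampling.** Theorem 1 is a form of the analysis of Lan (2012). Waiting for a full batch and discarding the surplus is the mechanism of Rennala SGD (Tyurin & Richtárik, 2023). Its accelerated version under arbitrary dynamics (Tyurin, 2025) is the closest precedent for our policies, and especially for Theorem 3. Woodworth et al. (2021) found the smooth convex minimax rate, up to logarithms, for a fixed set of machines with local steps.

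**Random horizons.** Weighted summability of the errors of accelerated methods is known in the deterministic case (see Attouch & Peypouquet, 2016). Ghadimi & Lan (2013) tied the law of a random output index to the step sizes. Luo & Schapire (2014) studied online learning with a horizon drawn from a known law, and Hinder & Jiang (2026) proved asymptotic lower bounds in Hilbert space. To our knowledge, the formula of Theorem 2, the budgets (3) and the matching allocation of distance among levels are new.

**Lower-bound techniques.** Smoothing a maximum of shifted affine functions follows Guzmán & Nemirovski (2015). A norm term that neutralizes distant queries appears in Diakonikolas & Guzmán (2019). Revealing a direction only with small probability, and using smooth gates to obtain gradients of actual losses, follow Arjevani et al. (2023). Woodworth et al. (2021) used the first of these two devices for convex problems. Our construction gives each direction its own slope and revelation probability, under a single variance bound.

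## B Homogeneous Data Analysis

### B.1 Properties of the Batches

*Proof of Lemma 1.* The clients retained in a round are determined before that round's samples are drawn. We may therefore supply their samples successively from an i.i.d. list drawn in advance, without changing the law of the process. The uninterrupted run is a function of this list, while $\Lambda$ is a function of $Y_1,\dots,Y_T$. This proves the first claim.

For the second, suppose that only $t<2^j$ batches are filled, and delete the $t$ rounds that fill them. Every remaining round belongs to one of the first $t+1\le2^j$ batches. The remaining rounds of a batch of size $B$ contain at most $B-1$ participants in total. Hence

$$W_{2^j}\le W_{t+1}\le\sum_{i\le j}n_i(B_i-1)<\sum_{i\le j}s_i.\qquad\square$$

### B.2 One-Stage Descent Bound

*Proof of Theorem 1.* Put $a_i=i/(4L)$ and $A_i=i(i+1)/(8L)=A_{i-1}+a_i$. Then

$$A_iy_i=A_{i-1}y_{i-1}+a_iz_i,\qquad y_i-x_i=\frac{a_i}{A_i}(z_i-z_{i-1}),\qquad \frac{La_i^2}{2A_i}\le\frac14.$$

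Smoothness at $x_i$, followed by convexity, gives

$$A_i(F(y_i)-F^\star)\le A_{i-1}(F(y_{i-1})-F^\star)+a_i\langle\nabla F(x_i),z_i-\theta^\star\rangle+\tfrac14\|z_i-z_{i-1}\|^2.$$

The optimality condition of the projection gives

$$a_i\langle\widehat g_i,z_i-\theta^\star\rangle\le\tfrac12\|z_{i-1}-\theta^\star\|^2-\tfrac12\|z_i-\theta^\star\|^2-\tfrac12\|z_i-z_{i-1}\|^2.$$

For $\epsilon_i=\nabla F(x_i)-\widehat g_i$, Young's inequality gives

$$a_i\langle\epsilon_i,z_i-\theta^\star\rangle\le a_i\langle\epsilon_i,z_{i-1}-\theta^\star\rangle+a_i^2\|\epsilon_i\|^2+\tfrac14\|z_i-z_{i-1}\|^2.$$

Given the earlier batches of the uninterrupted run, $\epsilon_i$ has mean zero and second moment at most $\sigma^2n_j/s_j$. Add the three inequalities, take expectations, and sum over $i$. Since $A_0=0$ and $\sum_ia_i^2\le n_j^3/(16L^2)$,

$$\frac{n_j^2}{8L}\,e_j\le\frac{d_j-d_j'}2+\frac{\sigma^2n_j^4}{16L^2s_j}.$$

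Multiply by $32L$, and use $2^{j-1}\le n_j\le2^j$ and $\sigma^2/L=\nu LD^2$. $\square$

### B.3 The Upper Bound in Theorem 2

Consider any warm policy with $J$ stages under exogenous participation, and suppose that $\mathbb P(\Lambda\le j)\le\mu4^j$ for $0\le j\le J$. By the independence in Lemma 1 and by telescoping Theorem 1,

$$\mathbb E[F(\widehat\theta)-F^\star]=\sum_{j=0}^J\mathbb P(\Lambda=j)\,e_{j-1}\le\mu\Big(\frac{LD^2}2+4\sum_{j<J}4^je_j\Big)\le\mu LD^2\Big(65+8\nu\sum_{j<J}\frac{16^j}{s_j}\Big).\tag{6}$$

Now let $J$ attain the minimum in $\mathcal E$, and write $q_j=w_{2^j}(4^{j-J})$. Since $\Gamma_J<\infty$, the budgets (3) are positive. They satisfy

$$\sum_{i\le j}s_i\le\sum_{i\le j}2^{i-j-1}q_j\le q_j.$$

Lemma 1 and (2) give $\mathbb P(\Lambda\le j)\le\mathbb P(W_{2^j}<q_j)\le4^{j-J}$ for $j<J$. The resulting bound is trivial for $j=J$, so we may take $\mu=4^{-J}$. Finally,

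$$\sum_{j<J}\frac{16^j}{s_j}\le\sum_{k<J}\frac{2^{k+1}}{q_k}\sum_{j\le k}8^j\le\frac{16}7\,\Gamma_J.$$

Substituting into (6) gives $\mathcal R\le65\,\mathcal E$. $\square$

### B.4 A Hard Instance with Unequal Steps

Let $\Delta_1\ge\dots\ge\Delta_n>0$, and define

$$h_i=\sum_{k\ge i}\Delta_k,\qquad h_{n+1}=0,\qquad c_i=\sqrt{L\Delta_i/2},\qquad p_i=\min\{1,\,40L\Delta_i/\sigma^2\}.$$

Let the samples $\xi$ be uniform on $[0,1]$. Define a counter by $I_0=0$ and the following rule. If $I_{r-1}<n$ and some active client of round $r$ has $\xi\le p_{I_{r-1}+1}$, then $I_r=I_{r-1}+1$. Otherwise $I_r=I_{r-1}$.

**Lemma 2** (Hard Instance). *If $\sum_i(h_i/c_i)^2\le D^2$, then $\mathcal R\ge\frac12\mathbb E\,h_{I_T+1}$. This also holds for the stronger servers described in Theorem 2.*

*Proof.* **The objective.** Split the coordinates of $\mathbb R^{nM}$ into $n$ groups of size $M$. Let $u_i$ be a uniformly random standard basis vector from group $i$, independently of everything else. Write $x[i]=\langle u_i,x\rangle$ and $\delta_i=\Delta_i/(8c_i)$. For $1\le i\le n$ and $1\le k\le n+1$, put

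$$\ell_0(x)=2c_1(\|x\|-D),\qquad\ell_i(x)=h_i-c_i\,x[i],\qquad\varphi_k=\max\{\ell_0,\dots,\ell_{k-1},h_k\}.$$

Let $F_k(x)=\min_y\{\varphi_k(y)+\frac L2\|y-x\|^2\}$ be the Moreau envelope, and let $P_kx$ be the minimizing point. Then $F_k$ is convex and $L$-smooth, with $\nabla F_k(x)=L(x-P_kx)$. It depends only on $u_1,\dots,u_{k-1}$.

Take $F=F_{n+1}$. It is non-negative and vanishes at $\sum_i(h_i/c_i)u_i$. Hence Assumption 1 holds, with $F^\star=0$.

**Local properties.** Put $H_i=F_{i+1}-F_i$ and $R=2D+h_1/c_1+2c_1/L$. We claim:

- (a) If $|x[i]|<\delta_i$, then $|H_i(x)|\le\frac58\Delta_i$, $\|\nabla H_i(x)\|^2\le L\Delta_i$, and $F(x)\ge h_i/2$.
- (b) If $|x[i]|<\delta_i$ and $|x[k]|<\delta_k$ with $i<k$, then $H_k(x)=0$ and $\nabla H_k(x)=0$.
- (c) If $\|x\|>R$, then $H_i(x)=0$ for all $i$, and $F(x)\ge h_1$.

Let $y$ be any of the points $P_1x,\dots,P_{n+1}x$. Then $L(x-y)$ is a convex combination of the gradients of the pieces active at $y$. The piece $\ell_0$ can be active only if $\|y\|\ge D$, where its gradient is a positive multiple of $y$. Therefore

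$$(1+t)y=x+\frac1L\sum_i\lambda_ic_iu_i\qquad\text{for some }t\ge0,\ \lambda_i\in[0,1].$$

If $|x[i]|<\delta_i$, it follows that $-\delta_i\le y[i]\le\delta_i+c_i/L$, that is,

$$h_i-\tfrac58\Delta_i\le\ell_i(y)\le h_i+\tfrac18\Delta_i.\tag{7}$$

Next, let $\omega_i=\varphi_{i+1}-\varphi_i$. The problems defining $F_i(x)$ and $F_{i+1}(x)$ are $L$-strongly convex, and $\nabla H_i(x)=L(P_ix-P_{i+1}x)$. Evaluating each problem at the minimizer of the other gives

$$\omega_i(P_{i+1}x)+\frac{\|\nabla H_i(x)\|^2}{2L}\le H_i(x)\le\omega_i(P_ix)-\frac{\|\nabla H_i(x)\|^2}{2L}.\tag{8}$$

For (a), passing from $\varphi_i$ to $\varphi_{i+1}$ replaces $h_i$ by $\max\{\ell_i,h_{i+1}\}$ inside the maximum. By (7), $\omega_i(y)\in[-\frac58\Delta_i,\frac18\Delta_i]$, and (8) gives the first two bounds. Also, $F$ is at least the envelope of $\ell_i$, so

$$F(x)\ge\ell_i(x)-\frac{c_i^2}{2L}\ge h_i-\tfrac38\Delta_i\ge\frac{h_i}2.$$

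For (b), inequality (7) gives

$$\ell_i(y)\ge h_{i+1}+\tfrac38\Delta_i\ge h_k+\tfrac18\Delta_k\ge\max\{\ell_k(y),h_k\}.$$

Since $\ell_i$ occurs in both $\varphi_k$ and $\varphi_{k+1}$, we get $\omega_k(y)=0$. Now apply (8).

For (c), every $\varphi_k$ is $2c_1$-Lipschitz, so $\|y\|\ge\|x\|-2c_1/L>2D+h_1/c_1$. Then $\ell_0(y)>h_1+c_1\|y\|$, so $\ell_0(y)$ exceeds all other pieces. Thus every $\omega_i(y)$ vanishes, and (8) applies again. Also $F(x)\ge\ell_0(P_{n+1}x)\ge h_1$.

**The loss.** Fix a $C^1$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$, vanishes outside $(-1,1)$, and satisfies $|\chi'|\le\frac32$. Put $\chi_i(x)=\chi(x[i]/\delta_i)$ and $\beta_i(\xi)=\mathbf 1\{\xi\le p_i\}/p_i$. Define

$$f(x,\xi)=F(x)+\sum_{i=1}^n(\beta_i(\xi)-1)\,\chi_i(x)H_i(x).$$

Since $\mathbb E\beta_i=1$, we have $\mathbb Ef=F$, and Assumption 2 holds. By (b), $\nabla(\chi_iH_i)(x)$ can be non-zero only for the first index $i$ with $|x[i]|<\delta_i$. For that index, (a) gives

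$$\|\nabla(\chi_iH_i)(x)\|\le\sqrt{L\Delta_i}+\frac3{2\delta_i}\cdot\frac{5\Delta_i}8=\Big(1+\frac{15}{2\sqrt2}\Big)\sqrt{L\Delta_i}\le\sqrt{40L\Delta_i}.$$

The variance is thus at most $(1/p_i-1)\,40L\Delta_i\le\sigma^2$, which is Assumption 3.

**The server's information.** Call $x$ *$s$-quiet* if $\|x\|>R$, or if $|x[k]|<\delta_k/4$ for all $k>s$. These points form an open set. By (b) and (c), on this set $f$ coincides with

$$f^s(\cdot,\xi)=F_{s+1}+\sum_{i\le s}(\beta_i(\xi)-1)\chi_iH_i+\beta_{s+1}(\xi)H_{s+1},$$

where the last term is omitted if $s=n$. The function $f^s(\cdot,\xi)$ depends only on $u_1,\dots,u_s$, unless $\xi\le p_{s+1}$, in which case it also depends on $u_{s+1}$.

Fix a policy, and consider an auxiliary run in which round $r$ is answered using $f^{I_{r-1}}$. Condition on the participation path, the samples and the server's randomness. This fixes all the $I_r$, and leaves the $u_i$ independent and uniform. By induction, the auxiliary queries of round $r$ depend only on $u_1,\dots,u_{I_{r-1}}$. Likewise, the auxiliary output depends only on $u_1,\dots,u_{I_T}$.

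A vector of norm at most $R$ has at most $16R^2/\delta_k^2$ coordinates of modulus at least $\delta_k/4$. By a union bound, except with probability at most

$$\gamma_M=(TN_c+1)\sum_{k=1}^n\frac{16R^2}{M\delta_k^2},$$

the auxiliary queries of every round $r$ are $I_{r-1}$-quiet and the auxiliary output is $I_T$-quiet. On this event, the true and auxiliary runs coincide, by induction on $r$. Properties (a) and (c) then give $F(\widehat\theta)\ge h_{I_T+1}/2$, which is trivial if $I_T=n$. Since $F\ge0$,

$$\mathbb EF(\widehat\theta)\ge\tfrac12(1-\gamma_M)\,\mathbb E\,h_{I_T+1}.$$

Some fixed choice of $u_1,\dots,u_n$ gives at least this error. Letting $M\to\infty$ completes the proof. $\square$

### B.5 The Lower Bound in Theorem 2

**Dividing the distance.** Let $J=J^\star+1$ and $q_j=w_{2^j}(4^{j-J})$ for $0\le j<J$. Since $\nu\Gamma_J>1$, there are numbers $v_j\ge0$ such that

$$\sum_{j<J}v_j=1,\qquad v_jq_j\le\nu16^j.$$

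This includes the case in which some $q_j$ is zero. Let $\mathcal J$ be the set of indices $j$ such that $v_j>0$ and $2^{-j}v_j\ge2^{-k}v_k$ for all $j<k<J$.

If $v_j>0$, any index $k\ge j$ that maximizes $2^{-k}v_k$ lies in $\mathcal J$ and satisfies $v_j\le2^{j-k}v_k$. Summing over $j$ gives

$$\sum_{k\in\mathcal J}v_k\ge\tfrac12.\tag{9}$$

Build the sequence $(\Delta_i)$ from one block for each $j\in\mathcal J$, in increasing order. Block $j$ consists of $2^{j+1}$ copies of

$$\Delta^{(j)}=\frac{LD^2v_j}{64\cdot8^j}.$$

For $k\ge j$ in $\mathcal J$, we have $\Delta^{(k)}\le4^{j-k}\Delta^{(j)}$. The sequence is therefore non-increasing, and each index $i$ in block $j$ satisfies

$$h_i\le\sum_{k\ge j}2^{k+1}4^{j-k}\Delta^{(j)}=2^{j+2}\Delta^{(j)}.$$

The contribution of block $j$ to $\sum_i(h_i/c_i)^2$ is thus at most

$$2^{j+1}\cdot\frac{(2^{j+2}\Delta^{(j)})^2}{L\Delta^{(j)}/2}=D^2v_j.$$

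These contributions sum to at most $D^2$, so Lemma 2 applies.

**Bounding the progress.** The common value $p^{(j)}$ of $p_i$ in block $j$ satisfies

$$p^{(j)}q_j\le\frac{40}{64}\cdot\frac{v_jq_j}{\nu8^j}\le\frac58\,2^j.$$

Let $Z_j$ be the number of rounds in which some active client has $\xi\le p^{(j)}$. The counter passes at most $Z_j$ indices of block $j$, so at least $(2^{j+1}-Z_j)_+$ of them exceed $I_T$. On the event $\{W_{2^j}\le q_j\}$,

$$\mathbb E[Z_j\mid Y]\le\sum_r\min\{1,p^{(j)}Y_r\}\le2^j+p^{(j)}W_{2^j}\le\frac{13}8\,2^j.$$

By (2), this event has probability at least $4^{j-J}$. Since $h_{I_T+1}=\sum_{i>I_T}\Delta_i$, the contributions of the blocks add, whatever the dependence between these events. Using (9),

$$\mathbb E\,h_{I_T+1}\ge\sum_{j\in\mathcal J}\Delta^{(j)}\cdot\frac38\,2^j\cdot4^{j-J}\ge\frac3{1024}\,LD^24^{-J}.$$

Lemma 2 and (4) now give $\mathcal R\ge\frac3{8192}LD^24^{-J^\star}\ge\mathcal E/6000$. $\square$

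### B.6 The Collapsing Chain

*Proof of Proposition 1.* Let $N$ be the first round without client $0$, which is geometric with mean $T$. Put $t=\min\{N,T\}$. Then $Y_r\in\{r,r+1\}$ for $r\le t$, and $Y_r=0$ afterwards. Hence $W_k\asymp(t-k+1)_+^2$.

For a fixed path, $\Gamma_J\gtrsim16^J/t^2$ for all $J\ge1$, and $\Gamma_J\lesssim16^J/t^2$ when $2^J\le t$. Thus $4^{J^\star}\asymp t$ and $\mathcal R(Y)\asymp1/t$. Since $\mathbb P(N=i)\asymp1/T$ for $1\le i\le T$, the first and third claims follow.

For the chain itself, $i/(2T)\le\mathbb P(N\le i)\le i/T$ for $i\le T$. If $u\le1/4$, the $u$-quantile of $t$ therefore lies between $uT$ and $\lceil2uT\rceil$. For $4\le4^J\le T/2$ and $j<J$, we have $T4^{j-J}\ge2\cdot2^j$, and so

$$w_{2^j}(4^{j-J})\asymp(T4^{j-J})^2,\qquad\Gamma_J\asymp\frac{J16^J}{T^2}.$$

For large $T$, the index $\Gamma_J$ crosses $1$ within this range of $J$. Hence $4^{J^\star}\asymp T/\sqrt{\log T}$, and Theorem 2 gives the second claim. $\square$

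## C Server Policies for an Unknown Chain

### C.1 One Policy for All Laws

*Proof of Proposition 2.* Since $\nu\Gamma_{J^\star}\le1$, we have $w_{2^i}(4^{i-J^\star})\ge\nu16^i$ for $i<J^\star$. By (2),

$$\mathbb P(W_{2^i}<\nu16^i)\le4^{i-J^\star},$$

and this is trivial for $i\ge J^\star$.

Let $t$ be the least integer with $16^t\ge2J_T$. For $j<J_T$, Lemma 1 shows that $\Lambda\le j$ implies

$$W_{2^{j+t}}\le W_{2^j}<2J_T\nu16^j\le\nu16^{j+t}.$$

The same inequalities hold for $j=J_T$, because then $W_{2^j}=0$. Hence (6) applies with $\mu=4^{t-J^\star}$, and the error is at most $73\cdot4^tLD^24^{-J^\star}$. Since $4^t\le4\sqrt{2J_T}$, the claim follows from (4) and Theorem 2. $\square$

### C.2 Arbitrary Autonomous Rules

*Proof of Theorem 3.* For the cold policy $d_j\le D^2$, so Theorem 1 gives $e_{\lambda-1}\le72LD^24^{-\lambda}$ for every $\lambda\ge0$.

Put $k=2^\Lambda$. Stage $\Lambda$ is not completed, so $W_k<2\nu k^4$ by Lemma 1. Consequently,

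$$X_B\le k+\frac{W_k}B\le k+\frac{2\nu k^4}B.$$

On the event $\{X_B\ge x\}$, it follows that $2^\Lambda\ge K:=\min\{x/2,\,(Bx/(4\nu))^{1/4}\}$. On this event, bound the error by the sum of the non-negative errors of all $\theta_{\lambda-1}$ with $2^\lambda\ge K$. This step requires no independence. The expectation of the sum is at most

$$\frac{96LD^2}{K^2}\le96LD^2\Big(\frac4{x^2}+2\sqrt{\frac\nu{Bx}}\Big)=\frac{384LD^2}{x^2}+\frac{192\,\sigma D}{\sqrt{Bx}}.$$

On the complementary event, the error is at most $2LD^2$, because $\|\widehat\theta-\theta^\star\|\le2D$. $\square$

### C.3 Mixing Chains

**Lemma 3** (Accumulated Participation). *Write $\tau=\tau_{\mathrm{mix}}$ and $\rho=\rho(B)$. From any initial state,*

$$\mathbb EX_B\le T\rho+2\tau,\qquad\mathbb P(X_B<T\rho/72)\le2e^{-T\rho/(144\tau)}.$$

*Proof.* Let $P$ be the transition matrix and $\phi(S)=\min\{1,|S|/B\}$. The largest total variation distance between two rows of $P^t$ is submultiplicative in $t$ (Levin & Peres, 2017, Section 4.4). It is at most $1/2$ at $t=\tau$, and hence at most $2^{-\lfloor t/\tau\rfloor}$ in general. Therefore $\psi=\sum_{t\ge1}(P^t\phi-\rho)$ satisfies $\max\psi-\min\psi\le2\tau$.

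Put $U_t=\sum_{r=1}^t\phi(\mathcal S^{(r)})$. Since $P(\phi+\psi)=\psi+\rho$, the process $U_t+\psi(\mathcal S^{(t)})-t\rho$ is a martingale. This gives the first claim.

Let $\zeta$ be the first time at which $U_t\ge\tau$. Optional stopping gives $\rho\,\mathbb E\min\{\zeta,t\}\le(\tau+1)+2\tau$, so $\mathbb E\zeta\le4\tau/\rho$ from every state. By Markov's inequality, each window of $\lceil8\tau/\rho\rceil\le9\tau/\rho$ rounds adds at least $\tau$ to $U$ with probability at least $1/2$, given the past.

If $T\rho<9\tau$, the second claim is trivial. Otherwise there are $q\ge T\rho/(18\tau)$ disjoint windows, and the number of successful ones stochastically dominates $\mathrm{Bin}(q,1/2)$. By Hoeffding's inequality, this number is at least $q/4$ except with probability $e^{-q/8}$. The second claim follows. $\square$

*Proof of Proposition 3.* Theorem 3 with $x=T\rho(B)/72$, together with Lemma 3, gives for every $B>0$

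$$\mathbb E[F(\widehat\theta)-F^\star]\lesssim\frac{LD^2}{(T\rho(B))^2}+\frac{\sigma D}{\sqrt{TB\rho(B)}}+LD^2e^{-T\rho(B)/(144\tau)}.\tag{10}$$

For $|S|>0$, we have $\min\{1,|S|/B\}\ge(1+B/|S|)^{-1}$. Jensen's inequality then yields $\rho(B)\ge\rho_\pi/(1+B/m_{\mathrm{eff}})$. Taking $B=m_{\mathrm{eff}}$ proves (5).

Now take $B=\nu K_\pi^3$, so that $T\rho(B)=K_\pi$. The first two terms of (10) both equal $LD^2/K_\pi^2$. Under the stated condition on $K_\pi$, the third is no larger.

For the lower bound, let $x=2(K_\pi+2\tau)$, and choose $j$ with $x+1\le2^j<2(x+1)$. By Lemma 3 and Markov's inequality, $X_B\le x$ with probability at least $1/2$. On this event, at most $x$ rounds have $Y_r\ge B$, and the other rounds contain at most $Bx$ participants in total. Hence

$$w_{2^j}(1/4)\le Bx<\nu16^j.$$

The last term of $\Gamma_{j+1}$ thus exceeds $1/\nu$, so $J^\star\le j$. By (4) and Theorem 2, $\mathcal R\gtrsim LD^2/(K_\pi+\tau)^2$. The condition on $K_\pi$ implies $\tau\le K_\pi$, which completes the proof. $\square$
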